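\documentclass{autart}
\usepackage{amsmath,amssymb,mathrsfs}

\begin{document}
\begin{frontmatter}
\title{One minimax estimate for all directions: a sharp trade-off for non-ellipsoidal bounding sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
If the input and the measurement noise of a linear equation lie in an ellipsoid, then one vector is the minimax estimate of the state in every direction. For a general convex bounding set, a vector serving all directions may have to lose a factor arbitrarily close to $2$. This paper determines how much the set must be enlarged to obtain a prescribed factor between $1$ and $2$. If a symmetric convex set is within a factor $d$ of an ellipsoid, then an enlargement by $d^\theta$ gives the factor $1+\cos(\pi\theta/2)$ for all equations, data and directions. The exponent $\theta$ cannot be reduced, whatever convex enlargement and estimator are used. For discrete-time non-causal differential-algebraic equations (DAEs) the same law holds uniformly in the horizon, with a sharp power of the dimension of the disturbance. Exact constants are found for $l_q$ bounds and for pointwise bounds.
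\end{abstract}
\end{frontmatter}

\section{Introduction}
Set-membership estimation \cite{BR,MT} describes the uncertainty in a model by a bounding set $\mathscr G$. If $L\varphi=f$, $y=H\varphi+\eta$ and $(f,\eta)\in\mathscr G$, then all that is known about the state $\varphi$ is that it lies in the a posteriori set
$$
\mathscr G(y)=\{\varphi:(L\varphi,y-H\varphi)\in\mathscr G\}.
$$
To treat non-injective $L$, and in particular non-causal DAEs, Zhuk \cite{Zhuk} defines a minimax estimate separately for each direction $\ell$. For a general convex $\mathscr G$ it depends on $\ell$. For an ellipsoid he proves that the least-squares solution is minimax in all directions at once.

This property is special. In dimension at least three, a convex body whose hyperplane sections are all centrally symmetric is an ellipsoid \cite{APR}; see \cite{Bor} for a stability version in a special case. For other sets the standard guarantee is that any point of $\mathscr G(y)$ is optimal up to the factor $2$ \cite{TWW,DPW,KU}. Projection algorithms are compared with optimal ones in \cite{KMTV,Gar}. Thus a symmetric $\mathscr G\subset\mathbb R^N$ leaves two familiar options. One can keep $\mathscr G$ and accept the factor $2$. Or one can pass to an ellipsoid, which may require an enlargement by $\sqrt N$ \cite{John}, and obtain the factor $1$. We ask what lies in between: \emph{how much must $\mathscr G$ be enlarged so that one vector is minimax up to a given factor $\kappa\in(1,2)$ in all directions?} To our knowledge this question has not been studied.

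Our main result (Theorem~\ref{t:main}) answers it. For a set within a factor $d$ of an ellipsoid, the price of
$$
\kappa=1+\cos(\pi\theta/2)
$$
is at most $d^\theta$, and for some sets it is at least a constant times $(d/\sqrt{\ln d})^\theta$. The lower bound allows every convex enlargement and every estimator. It has a purely geometric consequence (Corollary~\ref{c:log}): every symmetric convex body in $\mathbb R^N$ is within a factor $2$ of a body all of whose affine sections have Minkowski asymmetry $O(\ln^2N)$, and this order is optimal. The sections of the original body may have asymmetry $N-1$.

The enlarged set is obtained by Calder\'on's complex interpolation \cite{Cal}, so it is the ball of a $\theta$-Hilbertian space in the sense of Pisier \cite{Pis}. Perturbing a body to improve its geometry is a familiar idea \cite{Kla}. The new step is an inequality for these norms, a quantitative relative of Benoist's quasisymmetric convexity \cite{Ben}, which comes from a conformal map onto a slit disc. The lower bound uses the inverse of the same map. There we test the set with an operator on vector-valued functions, in the spirit of \cite{Pis}. The operator is a product of over-relaxed projections; contractivity of such maps is condition (D) in \cite{BL}. We also borrow the use of analytic functions to build polynomials with restricted coefficients \cite{BEK,PSW}, and the use of concentration of measure to symmetrize a norm \cite{AM}.

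Section 2 treats equations in a Hilbert space. It contains the definition of a $\kappa$-central estimate, a sufficient condition for its existence (Proposition~\ref{p:suff}) and the main theorem. Section 3 transfers both bounds to DAEs (Theorem~\ref{t:dae}), works out the example of $l_q$ and pointwise bounds (Proposition~\ref{p:lq}) and makes a comparison with ellipsoidal bounding.

{\bf Notation}. \emph{Spaces:} Hilbert spaces are real and separable unless complexified; $|\cdot|$ is the Hilbert norm and $|\cdot|_1$ is the $l_1$ norm; $E$ is the identity matrix; $\mathbb E$ is expectation. \emph{Functionals:} $\Phi'(x;h)$ is the one-sided derivative of a convex function $\Phi$ at $x$ in the direction $h$. \emph{Sets:} a body is a bounded closed convex set with $0$ in its interior; it is symmetric if $\mathscr G=-\mathscr G$; an ellipsoid is the unit ball of an equivalent Hilbert norm. The letters $c,C$ denote positive absolute constants.

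\section{Direction-free estimation in a Hilbert space}
Let $\mathcal H,\mathcal F,\mathcal Y$ be Hilbert spaces and $\mathcal Z=\mathcal F\times\mathcal Y$. We consider
\begin{equation}\label{eq:model}
L\varphi=f,\qquad y=H\varphi+\eta,\qquad (f,\eta)\in\mathscr G,
\end{equation}
where $L$ is a closed densely defined operator from $\mathcal H$ to $\mathcal F$, the operator $H:\mathcal H\to\mathcal Y$ is bounded, and $\mathscr G\subset\mathcal Z$ is a body. For a non-empty convex set $K\subset\mathcal H$, usually $K=\mathscr G(y)$, put
$$
\rho(\ell,\varphi)=\sup_{\psi\in K}|\langle\ell,\varphi-\psi\rangle|,\qquad
\hat\rho(\ell)=\inf_{\varphi\in K}\rho(\ell,\varphi).
$$
In the terminology of \cite{Zhuk}, $\hat\rho(\ell)$ is the $\ell$-error and $\mathcal L=\{\ell:\hat\rho(\ell)<\infty\}$ is the minimax observable subspace.

\begin{defn}\label{d:1}
A point $\varphi\in K$ is $\kappa$-central if $\rho(\ell,\varphi)\le\kappa\hat\rho(\ell)$ for all $\ell\in\mathcal L$. We denote by $\kappa(\mathscr G)$ the infimum of those $\kappa\ge1$ for which every non-empty set $\mathscr G(y)$, for every choice of $\mathcal H,L,H,y$, has a $\kappa$-central point.
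\end{defn}

There is a geometric form of this definition. Let $\kappa=2/(1+r)$ with $0\le r\le1$, and let $h(\ell)=\sup_{\psi\in K}\langle\ell,\psi-\varphi\rangle$. The image of $K$ under $\ell$ is an interval, so
$$
\rho(\ell,\varphi)=\max\{h(\ell),h(-\ell)\},\qquad 2\hat\rho(\ell)=h(\ell)+h(-\ell).
$$
Hence $\varphi$ is $\kappa$-central iff $rh(-\ell)\le h(\ell)$ on $\mathcal L$. This holds if
\begin{equation}\label{eq:refl}
(1+r)\varphi-rK\subset K .
\end{equation}
For compact $K\subset\mathbb R^n$ the converse follows by separation. The least possible value of $1/r$ in \eqref{eq:refl} is the Minkowski asymmetry of $K$.

Inclusion \eqref{eq:refl} passes to linear images and to Hausdorff limits of compact sets. The points $\varphi$ that satisfy it form a convex set. Taking $r=0$ gives $\kappa(\mathscr G)\le2$. The cube in $\mathcal Y=\mathbb R^N$ has an $(N-1)$-dimensional simplex as a section, so for the cube $\kappa(\mathscr G)\ge2-2/N$.

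\begin{prop}\label{p:suff}
Let $\Phi:\mathcal Z\to\mathbb R$ be convex and continuous, let $\mathscr G=\{\Phi\le1\}$ be a body, and suppose that for some $r\in(0,1]$
\begin{equation}\label{eq:R}
\Phi(x-rh)+(1+r)\Phi'(x;h)\le\Phi(x+h),\qquad x,h\in\mathcal Z.
\end{equation}
If $\mathscr G(y)\ne\varnothing$, then every minimizer of $I(\varphi)=\Phi(L\varphi,y-H\varphi)$ satisfies \eqref{eq:refl} with $K=\mathscr G(y)$. Moreover $\kappa(\mathscr G)\le2/(1+r)$, whether or not minimizers exist.
\end{prop}
\begin{pf}
Let $\mathcal A$ be the affine space of all vectors $(L\varphi,y-H\varphi)$. By weak compactness $\Phi$ attains its minimum on the closure of $\mathcal A$. Let $x$ be any point of minimum and let $\xi\in\mathcal A\cap\mathscr G$. Then $\Phi'(x;\xi-x)\ge0$, so \eqref{eq:R} gives $(1+r)x-r\xi\in\mathscr G$. By continuity a minimizer of $I$ yields such a point $x$, which proves the first claim.

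If $\Phi(x)=1$, then all points of $\mathscr G(y)$ minimize $I$. Otherwise $\mathscr G$ contains a ball of some radius $\delta>0$ about $x$. Let $0<r'<r$ and $\delta'=(1-r'/r)\delta$. By convexity $\mathscr G$ contains the ball of radius $\delta'$ about $(1+r')x-r'\xi$. Choose $x'\in\mathcal A$ with $|x'-x|\le\delta'/2$. Then $x'\in\mathscr G$, and $(1+r')x'-r'\xi\in\mathscr G$ for all $\xi\in\mathcal A\cap\mathscr G$. A preimage of $x'$ therefore satisfies \eqref{eq:refl} with $r'$ in place of $r$. It remains to let $r'\uparrow r$.
\end{pf}

From now on, unless stated otherwise,
$$
0<\theta<1,\qquad r=\tan^2\frac{\pi\theta}4,\qquad
\kappa_\theta=\frac2{1+r}=1+\cos\frac{\pi\theta}2 .
$$

\begin{thm}\label{t:main}
(a) Let $\mathscr G$ be a symmetric body and $B$ an ellipsoid with $d^{-1}B\subset\mathscr G\subset B$. There is a squared norm $\Phi_\theta$ satisfying \eqref{eq:R} such that $\mathscr G_\theta=\{\Phi_\theta\le1\}$ obeys
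$$
\mathscr G\subset\mathscr G_\theta\subset d^\theta\mathscr G,\qquad
\kappa(\mathscr G_\theta)\le\kappa_\theta .
$$

(b) Let $d$ be larger than an absolute constant and let $p\ge Cd^2\ln^9d$. There is a norm on $\mathbb R^p$ with $|\cdot|\le\|\cdot\|\le d|\cdot|$ and the following property. Take $M\ge d^5$, $\mathcal F=\{0\}$, $\mathcal Y=(\mathbb R^p)^M$ and
$$
\mathscr G=\Big\{g:\sum_{k=1}^M\|g_k\|^2\le1\Big\}.
$$
For every $\theta$, every body $\mathscr G'$ with
\begin{equation}\label{eq:small}
\mathscr G\subset\mathscr G'\subset\lambda\mathscr G,\qquad
\lambda<\frac1{2000}\Big(\frac d{\sqrt{\ln d}}\Big)^\theta,
\end{equation}
has $\kappa(\mathscr G')\ge\kappa_\theta$. More precisely, there are an injective $H:\mathbb R^n\to\mathcal Y$ and $y\in\mathcal Y$ such that $y-H\mathbb R^n$ meets the interior of $\mathscr G'$ and $\mathscr G'(y)$ has no $\kappa_\theta$-central point. Here $n\le4\ln^3d$ depends only on $d$.
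\end{thm}
\begin{pf}
Let us prove (a). We may take $B$ to be the unit ball of $|\cdot|$. Let $\|\cdot\|$ be the norm with unit ball $\mathscr G$. Extend it to the complexification $\mathcal Z_{\mathbb C}$ by
$$
\|z\|^2=\frac1\pi\int_0^{2\pi}\|\mathrm{Re}(e^{it}z)\|^2dt .
$$
This is a complex norm. The same formula applied to $|\cdot|$ gives the Hilbert norm of $\mathcal Z_{\mathbb C}$, so $|z|\le\|z\|\le d|z|$.

Give the unit circle its normalized length measure. Fix an arc $\Gamma$ of measure $\theta$, with complement $\Gamma^c$. For $U$ in the Hardy space $H^2(\mathcal Z_{\mathbb C})$ of the unit disc and for $x\in\mathcal Z$ put
\begin{equation}\label{eq:Phi}
J(U)=\int_\Gamma|U|^2+\int_{\Gamma^c}\|U\|^2,\qquad
\Phi_\theta(x)=\min_{U(0)=x}J(U).
\end{equation}
Since $J^{1/2}$ is an equivalent norm on a Hilbert space, the minimum is attained and $\Phi_\theta^{1/2}$ is the restriction of a quotient norm.

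Let $\chi$ be the analytic function with $\chi(0)=\theta$ whose real part is the Poisson integral of the indicator of $\Gamma$. Constant functions $U$ give $\Phi_\theta(x)\le\|x\|^2$. If $U(0)=x$, then $x=\int d^{\theta-\chi}U$, and hence
$$
\|x\|\le d^\theta\Big(\int_\Gamma d^{-1}\|U\|+\int_{\Gamma^c}\|U\|\Big)\le d^\theta J(U)^{1/2}.
$$
Thus $\mathscr G\subset\mathscr G_\theta\subset d^\theta\mathscr G$.

To verify \eqref{eq:R} we use the multiplier
$$
\mu=-\tan^2(\pi\chi/4).
$$
We have $|\tan\zeta|\le1$ for $|\mathrm{Re}\,\zeta|\le\pi/4$, and $-\tan^2(it)=\tanh^2t$. Therefore
$$
|\mu|\le1,\qquad \mu\in[0,1]\ \text{a.e. on }\Gamma^c,\qquad \mu(0)=-r .
$$
Let $U$ and $U+V$ be minimizers in \eqref{eq:Phi} for $x$ and $x+h$, and put $W=(1-\mu)V$. On $\Gamma$,
$$
|U+\mu V|^2+2\,\mathrm{Re}\langle U,W\rangle
=|U|^2+2\,\mathrm{Re}\langle U,V\rangle+|\mu|^2|V|^2\le|U+V|^2 .
$$
At a point of $\Gamma^c$ the function $\phi(t)=\|U+tV\|^2$ of a real variable is convex, so
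$$
\phi(\mu)+(1-\mu)\phi'(0+)\le\phi(1).
$$
In both cases the second term on the left is the derivative of the integrand of $J$ at $U$ in the direction $W$. Integrating, and using dominated convergence for the difference quotients, we obtain
$$
J(U+\mu V)+J'(U;W)\le J(U+V)=\Phi_\theta(x+h).
$$
The first term is at least $\Phi_\theta(x-rh)$. Also $J(U+tW)\ge\Phi_\theta(x+t(1+r)h)$, with equality at $t=0$. Hence $J'(U;W)\ge(1+r)\Phi_\theta'(x;h)$. This gives \eqref{eq:R}, and Proposition~\ref{p:suff} yields (a).

Let us prove (b). We shall construct a chain of random vectors that begins in $3\mathscr G$ and ends far outside $\mathscr G$. Each step is a reflection of the type \eqref{eq:refl}, and central points would prevent the gauge of $\mathscr G'$ from growing along the chain.

Let $\Lambda$ be the largest integer with $\sqrt\Lambda e^\Lambda\le d$. Then
\begin{equation}\label{eq:Lam}
\Lambda\le\ln d,\qquad e^\Lambda\ge d/(4\sqrt{\ln d}).
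\end{equation}
Put $\nu=16\Lambda^8$, $b=4\Lambda^3$ and $\Omega=(\mathbb Z/b\mathbb Z)^\nu$, and let $\iota_j$ be the $j$-th coordinate vector of $\Omega$. On vector-valued functions on $\Omega$ define
$$
(A_jz)(\omega)=\frac1b\sum_{a}z(\omega+a\iota_j),\qquad T_jz=(1+r)A_jz-rz .
$$
Here and below $a$ runs over $\mathbb Z/b\mathbb Z$. We write $e_a$ for the standard basis of $\mathbb R^b$ and $\bar e=b^{-1}\sum_ae_a$.

\textbf{Lemma 1.} \emph{There are a norm on $\mathbb R^p$ with $|\cdot|\le\|\cdot\|\le d|\cdot|$ and a map $z_0:\Omega\to\mathbb R^p$, both independent of $\theta$, with the following property. If $e^{\Lambda\theta}\ge24$, then the maps $z_j=T_j\cdots T_1z_0$ satisfy}
\begin{gather}
\|z_0(\omega)\|\le3,\qquad \|z_j(\omega)\|\le2d,\qquad \|z_\nu(\omega)\|\ge e^{\Lambda\theta}/20,\label{eq:z}\\
\Big|\sum_av_az_{j-1}(\omega+a\iota_j)\Big|\ge(\nu b)^{-1/2}|v|_1\label{eq:nondeg}
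\end{gather}
\emph{for all $\omega\in\Omega$, $1\le j\le\nu$ and $v\in\mathbb R^b$.}

Take this norm and suppose that \eqref{eq:small} holds. Then $1\le\lambda<d$, and \eqref{eq:Lam} gives
\begin{equation}\label{eq:500}
e^{\Lambda\theta}>500\lambda .
\end{equation}
In particular Lemma 1 applies. The gauge $\gamma$ of $\mathscr G'$ is sublinear and satisfies
\begin{equation}\label{eq:gauge}
\lambda^{-1}\Big(\sum_k\|g_k\|^2\Big)^{1/2}\le\gamma(g)\le\Big(\sum_k\|g_k\|^2\Big)^{1/2}.
\end{equation}
Let $\omega^1,\dots,\omega^M$ be independent and uniform on $\Omega$, and set
$$
\mathcal E_j=\mathbb E\,\gamma\big(M^{-1/2}\{z_j(\omega^k)\}_{k=1}^M\big).
$$
By \eqref{eq:z}, \eqref{eq:500} and \eqref{eq:gauge} we have $0<\mathcal E_0\le3$ and $\mathcal E_\nu>25>3e^2$. Put $\delta=1/(2\nu)$. Since $(1+4\delta)^\nu\le e^2$, there is $j$ with
\begin{equation}\label{eq:jump}
\mathcal E_j>(1+4\delta)\mathcal E_{j-1}.
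\end{equation}
Fix this $j$. Define a random linear map $Z:\mathbb R^b\to\mathcal Y$ and two sublinear functions by
$$
Zv=M^{-1/2}\Big\{\sum_av_az_{j-1}(\omega^k+a\iota_j)\Big\}_{k=1}^M,\qquad
G(v)=\gamma(Zv),\qquad \bar G=\mathbb E\,G .
$$
Then $\bar G(e_0)=\mathcal E_{j-1}$ and $\bar G((1+r)\bar e-re_0)=\mathcal E_j$. Adding $\iota_j$ to every $\omega^k$ preserves the law of the sample, so $\bar G$ is invariant under cyclic shifts of the coordinates.

\textbf{Lemma 2.} \emph{For some sample, $(1-\delta)\bar G\le G\le(1+\delta)\bar G$ on all of $\mathbb R^b$.}

Fix such a sample and put
$$
\beta=(1+2\delta)\mathcal E_{j-1},\qquad K=\Big\{v:\sum_av_a=1,\ G(v)\le\beta\Big\}.
$$
By \eqref{eq:nondeg} the map $Z$ is injective, $\beta>0$ and $K$ is compact. Moreover $G(e_a)<\beta$ for every $a$. Choose
$$
\mathcal H=\Big\{v:\sum_av_a=0\Big\},\qquad H=-Z/\beta,\qquad y=Z\bar e/\beta ,
$$
so that $n=b-1$. Then $\mathscr G'(y)=K-\bar e$, and $y-H\mathcal H$ meets the interior of $\mathscr G'$.

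Suppose that $K$ has a $\kappa_\theta$-central point $v^*$. By \eqref{eq:refl} we have $(1+r)v^*-re_a\in K$, so
$$
\bar G((1+r)v^*-re_a)\le\beta/(1-\delta)\quad\text{for every }a.
$$
Shift the argument cyclically so that $e_a$ becomes $e_0$, and average over $a$. The average of the cyclic shifts of $v^*$ is $\bar e$. By convexity,
$$
\mathcal E_j\le\frac{1+2\delta}{1-\delta}\,\mathcal E_{j-1}\le(1+4\delta)\mathcal E_{j-1}.
$$
This contradicts \eqref{eq:jump}. So (b) follows from the two lemmas.

\textbf{Proof of Lemma 1.} We first construct a polynomial. The function
$$
Q(\zeta)=\cosh\Big(\frac{4\Lambda}\pi\arctan\sqrt{-\zeta}\Big)
$$
is even in $\sqrt{-\zeta}$. Hence it is analytic in the unit disc, and its Taylor coefficients are real. As $|\mathrm{Re}\arctan|<\pi/4$ in the disc, $|Q|\le e^\Lambda$ there. On $[0,1)$ the argument of $\cosh$ is imaginary, so $|Q|\le1$.

Put $\varrho=1-1/\Lambda$ and write $Q(\varrho\zeta)=\sum_ic_i\zeta^i$. The Parseval identity and the Cauchy inequality give
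$$
\sum_{i\ge l}|c_i|\le e^\Lambda\varrho^l(1-\varrho^2)^{-1/2}\le\sqrt\Lambda\,e^{\Lambda-l/\Lambda}.
$$
This is at most $d$ for $l=0$, and at most $1$ for $l=D:=2\Lambda^2$. Thus $P(\zeta)=\sum_{i\le D}c_i\zeta^i$ satisfies $|P|\le2$ on $[0,1]$.

Let $s=r-(1+r)/b$. Since $\Lambda\theta\ge1$, we have $r\ge(\pi\theta/4)^2\ge1/(2\Lambda^2)$. Hence $(1+r)/b\le r/\Lambda$ and $\varrho r\le s\le r$. By concavity, $\arctan\sqrt{\varrho s}\ge\arctan(\varrho\sqrt r)\ge\varrho\pi\theta/4$. Therefore
\begin{equation}\label{eq:Pbig}
P(-s)\ge\cosh((\Lambda-1)\theta)-1\ge\tfrac12e^{\Lambda\theta-1}-1 .
\end{equation}

For $S\subset\{1,\dots,\nu\}$ with $|S|\le D$ put $\alpha_S=c_{|S|}/\binom\nu{|S|}$, and let
$$
\alpha(t_1,\dots,t_\nu)=\sum_S\alpha_S\prod_{i\in S}t_i .
$$
Then $\sum_S|\alpha_S|\le d$ and $\alpha(t,\dots,t)=P(t)$. We claim that
\begin{equation}\label{eq:cube}
|\alpha|\le4\quad\text{on }\{0,1\}^\nu .
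\end{equation}
At a vertex with $l$ ones, $\alpha$ equals $\sum_{i\le D}c_i\binom li/\binom\nu i=\tilde P(l/\nu)$, where $\tilde P$ is a polynomial of degree at most $D$. By multilinearity $P(t)=\mathbb E\tilde P(l/\nu)$ if $l$ is binomial with parameters $\nu,t$. Markov's inequality for polynomials on $[0,1]$, applied twice, gives $\max|\tilde P''|\le4D^4\max|\tilde P|$. Since $\nu=D^4$, Taylor's formula yields
$$
\max_{[0,1]}|P-\tilde P|\le\frac1{8\nu}\max_{[0,1]}|\tilde P''|\le\frac12\max_{[0,1]}|\tilde P| .
$$
Thus $\max|\tilde P|\le2\max|P|\le4$, which is \eqref{eq:cube}.

Next we represent $\alpha$ by inner products. In the orthogonal sum $\bigoplus_S(\mathbb R^b)^{\otimes S}$ let $e_S(\omega)=\bigotimes_{i\in S}e_{\omega_i}$ and
$$
u(\omega)=\sum_S\sqrt{|\alpha_S|/d}\;e_S(\omega),\qquad
w(\omega)=\sum_S\mathrm{sgn}(\alpha_S)\sqrt{|\alpha_S|/d}\;e_S(\omega).
$$
These vectors have length at most $1$. The number $d\langle u(\omega),w(\omega')\rangle$ is the value of $\alpha$ at the indicators of the equalities $\omega_i=\omega_i'$. The operator $T_i$ fixes $e_S$ if $i\notin S$. Otherwise it replaces the factor $e_{\omega_i}$ by $(1+r)\bar e-re_{\omega_i}$, whose inner product with $e_{\omega_i}$ is $-s$. Hence
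\begin{equation}\label{eq:inner}
d\,|\langle u(\omega),w(\omega')\rangle|\le4,\qquad
d\,\langle(T_\nu\cdots T_1u)(\omega),w(\omega)\rangle=P(-s).
\end{equation}

Finally we reduce the dimension. The operator $R_iz=2A_iz-z$ replaces the factor $e_{\omega_i}$ by the unit vector $2\bar e-e_{\omega_i}$. Let $\mathcal S$ consist of the values of $w$ and of all the functions $(\prod_{i\in S}R_i)u$, $S\subset\{1,\dots,\nu\}$. This set lies in the unit ball, has at most $2(2b)^\nu$ elements and does not depend on $\theta$. Since $T_iz=\frac{1-r}2z+\frac{1+r}2R_iz$, all values of $T_j\cdots T_1u$ lie in its convex hull.

By the Johnson--Lindenstrauss lemma \cite{JL} there is a linear map $\Pi$ into $\mathbb R^{p_0}$, with $p_0\le Cd^2\ln(2|\mathcal S|)$, that changes every inner product of two elements of $\mathcal S$, equal or not, by at most $1/d$. By bilinearity the same holds on the convex hull. If the constant in the theorem is large enough, then $p\ge p_0+\nu b$. Padding vectors with zeros, define
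\begin{align*}
z_0(\omega)&=\big(\Pi u(\omega),\nu^{-1/2}e_{\omega_1},\dots,\nu^{-1/2}e_{\omega_\nu}\big)\in\mathbb R^p,\\
\|x\|&=\max\Big\{|x|,\ \frac d2\max_\omega|\langle x,(\Pi w(\omega),0)\rangle|\Big\}.
\end{align*}
We have $|\Pi w(\omega)|^2\le2$ and $|z_j(\omega)|^2\le3$. Thus $|x|\le\|x\|\le d|x|$ and $\|z_j(\omega)\|\le2d$. From \eqref{eq:inner} and \eqref{eq:Pbig},
$$
\|z_0(\omega)\|\le\tfrac52,\qquad
\|z_\nu(\omega)\|\ge\tfrac12(P(-s)-1)\ge\tfrac14e^{\Lambda\theta-1}-1\ge e^{\Lambda\theta}/20 .
$$
The block $\nu^{-1/2}e_{\omega_j}$ is not affected by $T_1,\dots,T_{j-1}$. It bounds the left side of \eqref{eq:nondeg} from below by $\nu^{-1/2}|v|\ge(\nu b)^{-1/2}|v|_1$.

\textbf{Proof of Lemma 2.} We use Talagrand's inequality \cite{Tal} in the following form \cite[Ch.~4]{Led}. Let $\Psi$ be a function of $M$ independent variables. Suppose that for each point $x$ there are weights $\sigma_k(x)\ge0$ with $\sum_k\sigma_k(x)^2\le\sigma^2$ and
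$$
\Psi(x)\le\Psi(x')+\sum_{k:\,x_k\ne x'_k}\sigma_k(x)\quad\text{for all }x'.
$$
Then $\Psi$ differs from its median by $t$ or more with probability at most $4e^{-t^2/(4\sigma^2)}$. In particular its mean and median differ by at most $8\sigma$.

By \eqref{eq:z}, \eqref{eq:nondeg}, \eqref{eq:gauge} and $\lambda<d$, both $G(v)$ and $\bar G(v)$ lie between $|v|_1/(d\sqrt{\nu b})$ and $2d|v|_1$. By homogeneity it is enough to find a sample with
$$
|G(v)-\bar G(v)|\le\varepsilon:=\delta/(d\sqrt{\nu b})\quad\text{for all }|v|_1=1 .
$$
Fix such a $v$ and let $g^*$ be a subgradient of $\gamma$ at $Zv$. By \eqref{eq:gauge} its blocks satisfy $\sum_k\|g_k^*\|_*^2\le1$ in the dual norm. If $Z'$ comes from another sample $\{\tilde\omega^k\}$, then
$$
\gamma(Zv)-\gamma(Z'v)\le\langle g^*,Zv-Z'v\rangle\le\frac{4d}{\sqrt M}\sum_{k:\,\omega^k\ne\tilde\omega^k}\|g^*_k\|_* .
$$
So Talagrand's inequality applies to $G(v)$ with $\sigma=4d^{-3/2}$. Here $\varepsilon^2/\sigma^2=d/(64\nu^3b)$, while $\nu$ and $b$ are bounded by powers of $\ln d$. Hence $8\sigma\le\varepsilon/4$ for large $d$.

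The sphere $|v|_1=1$ has an $\varepsilon/(8d)$-net with at most $(24d/\varepsilon)^b$ points. The probability that $|G-\bar G|>\varepsilon/2$ somewhere on the net is at most
$$
4(24d/\varepsilon)^b\exp\big(-\varepsilon^2/(64\sigma^2)\big),
$$
which is less than $1$ for large $d$. By sublinearity $G-\bar G$ is $4d$-Lipschitz for $|\cdot|_1$. Therefore the bound $\varepsilon/2$ on the net gives the bound $\varepsilon$ on the sphere.
\end{pf}

\section{Direction-free estimation for non-causal DAEs}
We now turn to the model of \cite{Zhuk},
\begin{equation}\label{eq:dae}
F_0x_0=f_0,\qquad F_{k+1}x_{k+1}-C_kx_k=f_{k+1},\qquad y_k=H_kx_k+g_k,
\end{equation}
with $x_k\in\mathbb R^n$, $f_k\in\mathbb R^m$, $g_k\in\mathbb R^p$ and no rank conditions on the matrices. The disturbance $\xi_k=(f_k,g_k)$ is measured in an arbitrary norm $\|\cdot\|_k$ on $\mathbb R^{m+p}$:
\begin{equation}\label{eq:energy}
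\mathscr G=\Big\{\{\xi_k\}_0^\tau:\sum_{k=0}^\tau\|\xi_k\|_k^2\le1\Big\}.
\end{equation}

\begin{defn}
For a given bounding set, let $X(\tau)$ be the set of final states $x_\tau$ compatible with \eqref{eq:dae} and $y_0,\dots,y_\tau$. A $\kappa$-central estimate at the instant $\tau$ is a $\kappa$-central point of $X(\tau)$.
\end{defn}

A non-empty $X(\tau)$ is the sum of a bounded set and a subspace determined by the matrices. Hence enlarging the bounding set changes neither the minimax observable subspace nor the index of non-causality of \cite{Zhuk}.

\begin{thm}\label{t:dae}
(a) There are squared norms $\Phi_k$, depending only on $\theta$ and $\|\cdot\|_k$, such that $\mathscr G_\theta=\{\sum_0^\tau\Phi_k(\xi_k)\le1\}$ satisfies
$$
\mathscr G\subset\mathscr G_\theta\subset(m+p)^{\theta/2}\mathscr G
$$
for all $\tau$, and the following holds for every model \eqref{eq:dae}. Put
\begin{equation}\label{eq:bell}
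\begin{split}
\mathcal B_0(x)&=\Phi_0(F_0x,y_0-H_0x),\\
\mathcal B_k(x)&=\min_{x'}\{\mathcal B_{k-1}(x')+\Phi_k(F_kx-C_{k-1}x',y_k-H_kx)\}.
\end{split}
\end{equation}
For the bounding set $\mathscr G_\theta$ we have $X(\tau)=\{\mathcal B_\tau\le1\}$. If this set is non-empty, then every minimizer of $\mathcal B_\tau$ is a $\kappa_\theta$-central estimate.

(b) For every large $p$ there are a norm $\|\cdot\|$ on $\mathbb R^p$ and a number $m=n\le4\ln^3p$ with the following property. Take $\|\xi_k\|_k^2=|f_k|^2+\|g_k\|^2$ and $\tau\ge p^3$ in \eqref{eq:energy}. For every $\theta$ and every body $\mathscr G'$ with
$$
\mathscr G\subset\mathscr G'\subset\lambda\mathscr G,\qquad\lambda<c\,(p/\ln^{10}p)^{\theta/2},
$$
there are a model \eqref{eq:dae} and data for which $X(\tau)$, formed with $\mathscr G'$, is non-empty and has no $\kappa_\theta$-central point.
\end{thm}
\begin{pf}
Let us prove (a). By John's theorem \cite{John}, a symmetric body in $\mathbb R^{m+p}$ lies between $d^{-1}B$ and $B$ for some ellipsoid $B$, with $d=\sqrt{m+p}$. Let $\Phi_k$ be given by Theorem~\ref{t:main}(a) for the unit ball of $\|\cdot\|_k$. Then $(m+p)^{-\theta}\|\cdot\|_k^2\le\Phi_k\le\|\cdot\|_k^2$, which gives the inclusions.

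Inequality \eqref{eq:R} is preserved by sums, so it holds for $\sum_k\Phi_k(\xi_k)$. Write \eqref{eq:dae} in the form \eqref{eq:model} with $\varphi=(x_0,\dots,x_\tau)$. By induction, $\mathcal B_\tau(x)$ is the minimum of $I(\varphi)$ subject to $x_\tau=x$. All these minima exist, since each minimizes a squared norm over a finite-dimensional affine space of disturbances. Thus $X(\tau)=\{\mathcal B_\tau\le1\}$, and a minimizer of $\mathcal B_\tau$ is the last component of a minimizer of $I$. Apply Proposition~\ref{p:suff} and take the image of \eqref{eq:refl} under $\varphi\mapsto x_\tau$.

Let us prove (b). Choose $d$ with $Cd^2\ln^9d=p$, and use Theorem~\ref{t:main}(b) with $M=\tau+1\ge d^5$. The body
$$
\mathscr G''=\{g:(f,g)\in\mathscr G'\text{ for some }f\text{ with }f_0=0\}
$$
satisfies \eqref{eq:small} if $c$ is small enough. We obtain an injective $H=\{H_k\}$ and data $y=\{y_k\}$ such that $K=\{x:y-Hx\in\mathscr G''\}$ has no $\kappa_\theta$-central point.

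Take $F_0=0$ and $F_{k+1}=C_k=\varepsilon^{-1}E$. Then $f_0=0$ and $x_k=x_\tau-\varepsilon\sum_{i>k}f_i$. So $g=y-Hx_\tau+\varepsilon Rf$ for a fixed linear map $R$, and $X(\tau)$ is the projection onto $x$ of
$$
S_\varepsilon=\{(x,f):f_0=0,\ (f,y-Hx+\varepsilon Rf)\in\mathscr G'\}.
$$
The projection of $S_0$ is $K$. The sets $S_\varepsilon$, $0\le\varepsilon\le1$, are uniformly bounded, and their limit points as $\varepsilon\to0$ lie in $S_0$.

Some vector $y-Hx$ is interior to $\mathscr G''$, so $t(y-Hx)\in\mathscr G''$ for some $t>1$. Lifting this vector to $\mathscr G'$ and dividing by $t$, we find $(x,f)\in S_0$ with $(f,y-Hx)$ interior to $\mathscr G'$. By convexity such points are dense in $S_0$, and each belongs to $S_\varepsilon$ for small $\varepsilon$. Therefore $X(\tau)\to K$ in the Hausdorff metric. Since \eqref{eq:refl} passes to limits, $X(\tau)$ has no $\kappa_\theta$-central point for small $\varepsilon$.
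\end{pf}

\textbf{3.1. Example.} For $1<q<\infty$ let $B_q^N$ be the unit ball of $l_q^N$. Known two-sided estimates for the Taylor remainder of $|t|^q$ (see e.g. \cite{AKPS}) imply \eqref{eq:R} with some $r>0$. We find the exact constant. We also show that these balls are asymptotically the best symmetric enlargements of the cube $Q_N=[-1,1]^N$, which describes pointwise bounds. Put
$$
x_q(t)=\Big(\frac12\int_{|1-t|}^{1+t}u^{q-1}du\Big)^{1/(q-1)},\qquad
\kappa^{(q)}=1+\sup_{t\ge0}|x_q(t)-t| .
$$

\begin{prop}\label{p:lq}
Under the bound $B_q^N$, the estimate of least $q$-th powers is $\kappa^{(q)}$-central for every model \eqref{eq:model}, and $\kappa^{(q)}<2$. For $\mathcal F=\{0\}$ and $\mathcal Y=\mathbb R^N$ we have $\kappa(B_q^N)\to\kappa^{(q)}$ as $N\to\infty$. If in addition $q>2$, then
$$
\lim_{N\to\infty}\ \inf\{\kappa(\mathscr G'):\mathscr G'\text{ a symmetric body},\ Q_N\subset\mathscr G'\subset N^{1/q}Q_N\}=\kappa^{(q)} .
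$$
\end{prop}
\begin{pf}
In this proof $r\in(0,1]$ is a free parameter. Let $\phi(u)=|u|^q$. The number $x_q(t)$ is the point at which $\phi'$ equals the slope of the chord over $[t-1,t+1]$. Thus $|x_q(t)-t|<1$. This difference is continuous and tends to $0$ at infinity, so $\kappa^{(q)}<2$.

Given $x$ and $h\ne0$, let $x'$ be the point on the other side of $x$ at which $u\mapsto\phi(u)-\phi'(x)u$ takes the same value as at $x+h$. Then \eqref{eq:R} for $\phi$ says that $r|h|\le|x-x'|$. The point $x$ is the mean value point of the interval with ends $x'$ and $x+h$, and every interval arises in this way, with either order of its ends. By homogeneity and evenness it suffices to consider the intervals $[t-1,t+1]$, $t\ge0$. The two lengths are then $1\pm|x_q(t)-t|$. Hence \eqref{eq:R} holds for $\phi$ iff $2/(1+r)\ge\kappa^{(q)}$. Summing over the coordinates and applying Proposition~\ref{p:suff} gives the first claim.

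Suppose that \eqref{eq:R} fails for $\phi$ at $(x,h)$. Put $h_N=h/(N-1)$ and $g=(x+h,x-h_N,\dots,x-h_N)$. Intersect the $l_q$ ball that has $g$ on its boundary with the hyperplane $\sum_kg_k=Nx$. This section is invariant under permutations and contains the interior point $(x,\dots,x)$ of the ball. If some point satisfies \eqref{eq:refl}, then by averaging so does $(x,\dots,x)$. In that case
$$
\phi(x-rh)+(N-1)\phi(x+rh_N)\le\phi(x+h)+(N-1)\phi(x-h_N).
$$
As $N\to\infty$ this inequality turns into \eqref{eq:R} at $(x,h)$, so it fails for all large $N$. Thus $\kappa(B_q^N)\to\kappa^{(q)}$.

In the last claim the upper bound is given by $\mathscr G'=N^{1/q}B_q^N$. For the lower bound, take admissible bodies $\mathscr G_N$ along a sequence $N\to\infty$ on which $\kappa(\mathscr G_N)$ converges. Let $X_N$ be the normed space with unit ball $\mathscr G_N$. Fix $2\le s<q$ and let $C_N(l)$ be the least constant in the cotype inequality
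$$
\sum_{i=1}^l\|v_i\|^s\le C_N(l)\,\mathbb E\Big\|\sum_{i=1}^l\pm v_i\Big\|^s,\qquad v_i\in X_N,
$$
with independent random signs. This constant is non-decreasing in $l$, and splitting the sum into blocks shows that it is submultiplicative. The standard basis gives $C_N(N)\ge N^{1-s/q}$. Hence $\liminf_NC_N(l)\ge l^{1-s/q}$ for every $l$. An ultraproduct $X$ of the spaces $X_N$ therefore has no cotype $s<q$.

The Maurey--Pisier theorem \cite{MP} states that an infinite-dimensional Banach space contains almost isometric copies of $l_{q^*}^l$ for all $l$, where $q^*\le\infty$ is the infimum of its cotypes. For $X$ we have $q^*\ge q$. If $q^*=\infty$ we may replace it by $q$, since every finite-dimensional space embeds almost isometrically in some $l_\infty^l$. These copies also occur in $X_N$ for arbitrarily large $N$. The sections used above pass through interior points, so they depend continuously on the norm. Hence $\lim\kappa(\mathscr G_N)\ge\kappa^{(q^*)}$.

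Finally, $x_q(t)$ is the $L_{q-1}$ norm of a fixed function for a measure of mass at most $1$. It is thus non-decreasing in $q$, and $x_2(t)=t$. Therefore $\kappa^{(q^*)}\ge\kappa^{(q)}$.
\end{pf}

For instance,
$$
\kappa^{(4)}=1+\max_{t\ge0}\big((t+t^3)^{1/3}-t\big)\approx1.393 .
$$
For an arbitrary symmetric body in $\mathbb R^N$ and the same enlargement $N^{1/4}$, Theorem~\ref{t:main} guarantees $1+\cos(\pi/4)\approx1.707$.

\textbf{3.2. Comparison with ellipsoidal bounding.} For $\theta=1$ formula \eqref{eq:Phi} gives the quadratic form of the ellipsoid $B$. Then \eqref{eq:bell} is the least-squares recursion from which the estimator of \cite{Zhuk} is derived, and $\kappa_\theta=1$. At the other end of the scale, a bounded enlargement already improves the value $2-2/N$ of the cube considerably.

\begin{cor}\label{c:log}
Let $\mathcal F=\{0\}$ and $\mathcal Y=\mathbb R^N$ with $N$ large. For every symmetric body $\mathscr G$ there is a symmetric body $\mathscr G'$ with
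$$
\mathscr G\subset\mathscr G'\subset2\mathscr G,\qquad\kappa(\mathscr G')\le2-1/\ln^2N .
$$
For some symmetric body $\mathscr G$, every body $\mathscr G'$ between $\mathscr G$ and $2\mathscr G$ has $\kappa(\mathscr G')\ge2-C/\ln^2N$.
\end{cor}
\begin{pf}
Note that $\theta^2\le2-\kappa_\theta\le\pi^2\theta^2/8$. For the first claim use John's theorem and Theorem~\ref{t:main}(a) with $d=\sqrt N$ and $\theta=2\ln2/\ln N$.

For the second claim take $d=N^{1/8}$ and the smallest admissible $p$ and $M$ in Theorem~\ref{t:main}(b), so that $pM\le N$. Let $\mathscr G$ be the product of the body constructed there and a Euclidean ball of dimension $N-pM$. Choose $\theta$ with $(d/\sqrt{\ln d})^\theta=6000$; then $\theta\le C/\ln N$. Apply Theorem~\ref{t:main}(b) with $\lambda=2$ to $\mathscr G'\cap\mathbb R^{pM}$, whose a posteriori sets are also a posteriori sets of $\mathscr G'$.
\end{pf}

Since the Minkowski asymmetry is $1/r=\kappa/(2-\kappa)$, this is the statement about sections announced in the Introduction.

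\section{Conclusion}
We have determined the cost of using one estimate in all directions. The factor $1+\cos(\pi\theta/2)$ can always be obtained by enlarging a symmetric bounding set by $d^\theta$. For a DAE with the bound \eqref{eq:energy}, an enlargement by $(m+p)^{\theta/2}$ suffices for every horizon. Both bounds are optimal up to logarithmic factors, whose exact size we have not determined. In terms of the total dimension $N$ of a general bounding set, our bounds fix the exponent only up to a constant factor.

As in ellipsoidal bounding, the estimate is compared with the minimax errors for the enlarged set. These may exceed the errors for the original set, so the result describes the cost of a nearly central estimate and does not claim that enlargement improves accuracy. For $\theta<1$ the recursion \eqref{eq:bell} acts on convex functions, and we do not claim a finite-dimensional form for it.

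\begin{thebibliography}{99}
\bibitem{AKPS} D.~Adil, R.~Kyng, R.~Peng, and S.~Sachdeva. Iterative refinement for $\ell_p$-norm regression. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2019.
\bibitem{APR} P.~W. Aitchison, C.~M. Petty, and C.~A. Rogers. A convex body with a false centre is an ellipsoid. \emph{Mathematika}, 18, 1971.
\bibitem{AM} D.~Amir and V.~D. Milman. Unconditional and symmetric sets in $n$-dimensional normed spaces. \emph{Israel J. Math.}, 37, 1980.
\bibitem{BL} C.~Badea and Yu.~I. Lyubich. Geometric, spectral and asymptotic properties of averaged products of projections in Banach spaces. arXiv:1006.2052, 2010.
\bibitem{Ben} Y.~Benoist. Convexes hyperboliques et fonctions quasisym\'etriques. \emph{Publ. Math. IH\'ES}, 97, 2003.
\bibitem{BR} D.~P. Bertsekas and I.~B. Rhodes. Recursive state estimation for a set-membership description of uncertainty. \emph{IEEE Trans. Automat. Control}, 16, 1971.
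\bibitem{Bor} K.~J. B\"or\"oczky. Stability of the Blaschke--Santal\'o and the affine isoperimetric inequality. arXiv:0901.3340, 2009.
\bibitem{BEK} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79, 1999.
\bibitem{Cal} A.~P. Calder\'on. Intermediate spaces and interpolation, the complex method. \emph{Studia Math.}, 24, 1964.
\bibitem{DPW} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Data assimilation and sampling in Banach spaces. arXiv:1602.06342, 2016.
\bibitem{Gar} A.~Garulli. Tight error bounds for projection algorithms in conditional set membership estimation. \emph{Systems Control Lett.}, 37:293--300, 1999.
\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.
\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.
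\bibitem{KMTV} B.~Z. Kacewicz, M.~Milanese, R.~Tempo, and A.~Vicino. Optimality of central and projection algorithms for bounded uncertainty. \emph{Systems Control Lett.}, 8, 1986.
\bibitem{Kla} B.~Klartag. An isomorphic version of the slicing problem. \emph{J. Funct. Anal.}, 218, 2005.
\bibitem{KU} D.~Krieg and M.~Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.
\bibitem{Led} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem{MP} B.~Maurey and G.~Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58, 1976.
\bibitem{MT} M.~Milanese and R.~Tempo. Optimal algorithms theory for robust estimation and prediction. \emph{IEEE Trans. Automat. Control}, 30, 1985.
\bibitem{Pis} G.~Pisier. Complex interpolation between Hilbert, Banach and operator spaces. \emph{Mem. Amer. Math. Soc.}, 208, 2010. arXiv:0802.0476.
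\bibitem{PSW} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery. In \emph{Proc. Conference on Learning Theory}, 2017.
\bibitem{Tal} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
\bibitem{TWW} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski. \emph{Information-Based Complexity}. Academic Press, 1988.
\bibitem{Zhuk} S.~M. Zhuk. Minimax state estimation for linear discrete-time differential-algebraic equations. \emph{Automatica}, 46, 2010. arXiv:0807.2769.
\end{thebibliography}
\end{document}
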